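# A Near-Optimal Condensed Representation for Multi-Class Correlation Measures that Respect Data Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inductive database should be able to answer many correlation queries from one small stored object. We show that a suitably grouped random sample is such an object, for any number of classes. From the sample we compute, for any pattern, a surrogate contingency table on which a measure can be evaluated. This one construction is nearly optimal for every measure that cannot increase when classes are randomly relabeled. Suppose that, for every pattern language, some representation as large as σ examples answers each query for the measure within error ε, with probability 2/3. Then our sample needs only O(σ log⁶σ) examples to do so within error 2ε. We characterize the measures of this kind that have representations of size independent of the numbers of classes and examples. Information gain has one and χ² does not. For the power divergences of order 0 < α < 2, the optimal size in the worst case over languages is that of $\varepsilon^{-\max\{2,\,1/\alpha,\,1/(2-\alpha)\}}$ examples, up to logarithmic factors.

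## 1 Introduction

A basic task in the analysis of labeled data is to find patterns that correlate with the class label [3, 14]. Users seldom know beforehand which measure or threshold they need, so it is desirable to store something once and to answer later queries without the data. Nijssen and Kok [15] showed that the patterns which are frequent in at least one class can be reused in this way for several χ² and accuracy queries. They concluded that inductive databases should support a wide range of measures, and noted that condensed representations for correlation queries had not been studied. In this paper we ask how small such a representation can be, and whether different measures need different ones.

For frequency queries, a uniform sample is essentially optimal [12]. With many classes it fails. Consider $d$ large classes of equal size, one pattern that covers half of every class, and another that covers each class entirely or not at all, according to a coin toss. Their information gains are zero and almost one bit. Yet they look the same until two sampled examples share a class, which takes about $\sqrt d$ examples. Sampling every class separately takes at least $d$.

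We instead sample many classes shallowly and a few classes deeply, with equal effort at every depth. Our results concern additive error and measures that satisfy the data processing inequality for the class label.

- One sample, and one surrogate table per pattern, serve all these measures. Up to polylogarithmic factors in size and a factor 2 in error, nothing does better, not even an encoding that is designed for one measure and computed in unlimited time. The comparison is in the worst case over pattern languages and databases, with a fixed success probability per query.
- A measure has a representation of size independent of the numbers of classes and examples, at every accuracy, exactly when it is uniformly continuous. The property on which the pruning test of [15] rests rules this out.
- We determine the optimal sizes, up to logarithmic factors, for information gain and the other power divergences of order between 0 and 2.

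Section 2 defines the problem and states the main theorem. Section 3 describes the sample. Section 4 shows that what the sample fails to distinguish, no much smaller representation can distinguish. Section 5 computes sizes for concrete measures, Section 6 discusses earlier work, and Section 7 concludes. The two longer proofs are in the Appendix.

## 2 Profiles of Patterns

A database is a multiset of $N$ examples, each an $n$-bit string labeled with one of $d$ classes. A pattern is a Boolean function of an example, and a pattern language is a set of patterns. Let $p_i$ be the fraction of examples in class $i$, and let $a_i(x)$ be the frequency of pattern $x$ in that class. The support of $x$ is $m=\sum_i p_ia_i(x)$.

The *profile* $\mu_x$ is the distribution that puts mass $p_i$ at the point $a_i(x)$. In general, a profile is a distribution on $[0,1]$ with finitely many atoms, whose positions and masses are rational. It describes a normalized contingency table with one class per atom. We write $\mu(V)=\int V\,d\mu$, and we write $\nu\preceq\mu$ if $\nu(V)\le\mu(V)$ for all convex $V$.

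**Definition 1.** A *data-processing measure* is a real function $\rho$ on profiles such that $\nu\preceq\mu$ implies $\rho(\nu)\le\rho(\mu)$.

By Blackwell's theorem [4], $\nu\preceq\mu$ holds exactly when the table of $\nu$ is obtained by passing the class label in the table of $\mu$ through a random map. So the definition only asks that such a relabeling cannot create correlation. Convexity and continuity are not required.

Examples are information gain, gain ratio, $\chi^2/N$, and every finite $f$-divergence between a table and the product of its margins. The multi-class Gini gain is not an example, since it grows when identical classes are merged.

**Definition 2.** A *representation with error $\varepsilon$* for a measure $\rho$ and a language consists of an encoder and a decoder. The encoder maps every database, with any $N$ and $d$, to a bit string. Given this string and any fixed pattern $x$ of the language, the decoder returns $\rho(\mu_x)$ within $\varepsilon$, with probability at least $2/3$. They may share random bits and use unlimited time.

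We let $\sigma_\rho(\varepsilon)\in[0,\infty]$ be the infimum of the $\sigma$ such that, for all sufficiently large $n$, every language on $n$-bit examples has such a representation of $\sigma n$ bits.

Thus $\sigma_\rho(\varepsilon)$ is the best possible size, in units of one example. Our main result is the following.

**Theorem 1.** Let $\sigma\ge2$ and $0<\delta<1/2$. From any database one can draw, looking only at the labels, a random sample of
$$O\big(\sigma\log^5\!\sigma\,\log(\sigma/\delta)\big)$$
examples with the following property. Given which sampled examples a fixed pattern $x$ covers, one can compute a profile $\hat\mu_x$ in time polynomial in $\sigma$ and $\log(1/\delta)$. With probability at least $1-\delta$,
$$|\rho(\hat\mu_x)-\rho(\mu_x)|\le2\varepsilon$$
holds simultaneously for all data-processing measures $\rho$ and all $\varepsilon$ with $\sigma_\rho(\varepsilon)\le\sigma$.

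To treat $M$ patterns at once, replace $\delta$ by $\delta/M$. Every minimum correlation query over these patterns is then answered correctly, except on patterns within $2\varepsilon$ of the threshold. For itemsets over $n$ items, $\log_2M\le n$.

We use the Hellinger distance, given by $H(P,Q)^2=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. We write $h(a,b)$ for this distance between Bernoulli distributions with means $a$ and $b$. Constants in $O(\cdot)$ are absolute unless stated otherwise, and a tilde hides logarithmic factors.

## 3 Sampling Classes at All Scales

Let $s\ge4$ be a power of two, and let $\lambda=(\log_2s)^2/s$. The sample is built as follows.

1. A *group of size $r$* is obtained by choosing class $i$ with probability $p_i$ and drawing $r$ of its examples with replacement.
2. A *round* consists of $s/r$ independent groups of size $r$, for each $r=1,2,4,\dots,s$.
3. The sample consists of $J$ independent rounds.

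It has $Js(1+\log_2s)$ examples and can be drawn in two passes over the data. Only the grouping is stored, not the labels. The following lemma is a multilevel Monte Carlo estimate [9], applied to lower confidence bounds.

**Lemma 1.** Let $V:[0,1]\to[0,1]$ be continuous and have a zero. Let $W\ge0$ satisfy $V(a)-V(b)\le\sqrt{W(a)}\,h(a,b)$ for all $a,b$. The sample gives an estimate $\hat V$ such that, with probability at least $1-e^{-J/8}$,
$$|\hat V-\mu_x(V)|=O\Big(\sqrt{\lambda\,\mu_x(W)}+\lambda\Big).$$

*Proof.* Consider $r$ examples from a class in which $x$ has frequency $a$, and let $\hat a$ be the observed frequency. Put $\eta_r=\sqrt{2\ln s/r}$ and
$$Y_r=\min\{V(b):h(\hat a,b)\le\eta_r\}.$$
The Kullback–Leibler divergence is at least $h^2$. So Chernoff's bound gives $h(\hat a,a)\le\eta_r$, except with probability $2/s^2$. In that case $V(a)-2\eta_r\sqrt{W(a)}\le Y_r\le V(a)$. Averaging over the class,
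$$E\,(Y_r-V(a))^2=O\big(\mu_x(W)\log s/r+s^{-2}\big).$$
This also holds for $Y_{1/2}:=0$, because $V$ has a zero and hence $V^2\le2W$.

For a group of size $r$, compute $Y_r-Y_{r/2}$, using the first half of the group for the second term. In each round, average these differences over the groups of each size, and add the averages. The expectation of the sum telescopes to $EY_s$. Its variance is
$$\sum_r\frac rs\,O\big(\mu_x(W)\log s/r+s^{-2}\big)=O\big(\lambda\mu_x(W)+s^{-2}\big),$$
and its squared bias obeys the same bound. By Chebyshev's inequality, a round has the claimed accuracy with probability $3/4$. Take the median over the rounds and apply Hoeffding's inequality. □

Frequencies near 0 and 1 must be known more accurately than others. We therefore cut the profile into pieces with smooth windows.

Let $S(u)=3u^2-2u^3$. For $2\le k\le\log_2s$, let $G_k(a)$ equal 1 for $a\le2^{-k-1}$, equal 0 for $a\ge2^{-k}$, and equal $S(2-2^{k+1}a)$ in between. The *skeleton* is the following tree. Each node $v$ has a window $\omega_v$ and an interval $I_v$ of length $\tau_v$.

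- The root has window 1 and interval $[0,1]$. Its children have windows $G_2(a)$, $G_2(1-a)$ and $1-G_2(a)-G_2(1-a)$. The last is a *band*, with interval $[0,1]$.
- The node with window $G_k$ has interval $[0,2^{1-k}]$. If $k<\log_2s$, its children are the node $G_{k+1}$ and a *band* with window $G_k-G_{k+1}$ and interval $[0,2^{1-k}]$.
- The subtree of $G_2(1-a)$ is the mirror image of that of $G_2(a)$.

The window of an internal node is the sum of those of its children. Each $\omega_v$ vanishes outside $I_v$ and is rational at rational points. Moreover $\sqrt{\omega_v}$ is $O(1/\tau_v)$-Lipschitz, since $\sqrt S$ and $\sqrt{1-S}$ are Lipschitz. If the interval of a band is rescaled to $[0,1]$, its window vanishes outside $[1/8,7/8]$.

A *test* is a pair
$$V=\omega_vU,\qquad W=\tau_v\,\omega_v\,\mathbf 1[U>0].$$
Here $v$ is a node other than the root, and $U(a)$ is one of $\tau_v$, $(t-a)_+$ and $(a-t)_+$, where $t\in I_v$ is a multiple of $1/s$. There are $O(s)$ tests. For a large constant $C_0$, we call a profile $\nu$ *consistent* if
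$$|\hat V-\nu(V)|\le\gamma\,\nu(W)+C_0\lambda/\gamma\quad\text{for all tests and all }\gamma\in\{1,\tfrac12,\tfrac14,\dots,\tfrac1s\}.\tag{1}$$

**Lemma 2.** For a suitable $J=O(\log(s/\delta))$, the following holds with probability at least $1-\delta$. The profile $\mu_x$ is consistent, and so is some profile whose atoms are multiples of $1/(2s)$.

*Proof.* Consider a test. If $W(a)=0$ then $V(a)=0$. Otherwise $a\in I_v$ and $U(a)\le\tau_v$, and
$$V(a)-V(b)\le(\omega_v(a)-\omega_v(b))_+U(a)+\omega_v(a)(U(a)-U(b))_+=O\big(\sqrt{\omega_v(a)}\,|a-b|\big).$$
Also $V(a)-V(b)\le\tau_v\omega_v(a)$. For $a\le\tau_v$ we have
$$\min\{|a-b|,\tau_v\}\le3\sqrt{\tau_v}\,|\sqrt a-\sqrt b|,$$
as one sees by distinguishing $b\le4\tau_v$ from $b>4\tau_v$. The mirrored case is the same. So Lemma 1 applies with a constant multiple of $W$. A union bound and the inequality of arithmetic and geometric means give (1) for $\mu_x$.

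Now move every atom that lies strictly between two consecutive multiples of $1/s$ to their midpoint. This preserves $\mathbf 1[U>0]$. As $V$ and $\tau_v\omega_v$ are $O(1)$-Lipschitz, both integrals in (1) change by $O(1/s)$, which $C_0$ absorbs. □

We take $\hat\mu_x$ to be any consistent profile on the multiples of $1/(2s)$, or an arbitrary profile if there is none. Finding it is a linear program with $2s+1$ unknowns. It suffices to compute each $\hat V$ to precision $1/s$.

## 4 Profiles that Cannot be Told Apart

Two consistent profiles can have very different atoms. We will show that every small representation must neglect their difference. For this we need a suitable notion of closeness.

**Definition 3.** A *comparison tree* is a finite rooted tree with the following rational data.

- Each node $v$ has an interval $I_v$ of length $\tau_v>0$, contained in that of its parent. The root has $[0,1]$.
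- Each internal node has two distributions $P_v^0,P_v^1$ on its children.
- Each leaf has two frequencies $a_v^0,a_v^1\in I_v$. For a leaf, $P_v^\beta$ denotes the Bernoulli distribution with mean $(a_v^\beta-\min I_v)/\tau_v$.

For $\beta\in\{0,1\}$, let $w_v^\beta$ be the probability that a walk from the root following the $P^\beta$ reaches $v$. *Profile $\beta$* of the tree puts mass $w_v^\beta$ at $a_v^\beta$ for every leaf $v$. With $w_v=\max\{w_v^0,w_v^1\}$, the *cost* of the tree is
$$\sum_v w_v\,\tau_v\,H(P_v^0,P_v^1)^2 .$$

As an example, take a root with $P^0=P^1=(p_i)$ whose children are leaves with interval $[0,1]$. This *flat* tree compares two patterns on the same classes, at cost $\sum_ip_i\,h(a_i^0,a_i^1)^2$. Deeper trees can also move mass among classes. This is cheap when the frequencies of those classes lie in a short interval, because few examples reveal the change.

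The next two theorems bound the same quantity from opposite sides.

**Theorem 2.** Let $\rho$ be a data-processing measure and let $c>0$. If the values of $\rho$ on the two profiles of a tree of cost at most $c$ differ by more than $2\varepsilon$, then $\sigma_\rho(\varepsilon)\ge1/(25c)$.

*Proof.* See Appendix A.1.

**Theorem 3.** If $\mu^0$ and $\mu^1$ are consistent with the same estimates, there is a tree of cost $O(\log^4s/s)$ whose profiles are $\mu^0$ and some $\mu^-\preceq\mu^1$. This tree satisfies $\sum_vw_v\tau_v=O(1)$.

*Proof.* See Appendix A.2.

*Proof of Theorem 1.* Choose $s=O(\sigma\log^4\sigma)$ so that the cost bound of Theorem 3 is below $1/(25\sigma)$. Choose $J$ as in Lemma 2. The sample then has the stated size.

Let $\sigma_\rho(\varepsilon)\le\sigma$, and let $\mu^0,\mu^1$ be consistent. Theorems 2 and 3 and Definition 1 give
$$\rho(\mu^0)\le\rho(\mu^-)+2\varepsilon\le\rho(\mu^1)+2\varepsilon .\tag{2}$$
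On the event of Lemma 2, which does not depend on $\rho$ or $\varepsilon$, apply (2) to $\mu_x$ and $\hat\mu_x$ in both orders. □

If time is no concern, the factor 2 can be removed. By (2), the values of $\rho$ on consistent profiles span an interval of length at most $2\varepsilon$, and we can return its midpoint. The same argument determines the optimal size for every measure.

**Corollary 1.** For a data-processing measure $\rho$, let $c$ be the infimum of the costs of trees whose two values of $\rho$ differ by more than $2\varepsilon$. If $c=0$ then $\sigma_\rho(\varepsilon)=\infty$. If $0<c\le1/2$ then
$$\frac1{25c}\le\sigma_\rho(\varepsilon)=O\Big(\frac1c\log^6\frac1c\Big).$$

*Proof.* The lower bounds follow from Theorem 2. For the upper bound, make the cost in Theorem 3 smaller than $c$, so that (2) holds. Then use the midpoint, with $\delta=1/3$. □

## 5 Choosing Sample Sizes

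Let $\operatorname{dist}(\mu,\nu)$ be the minimum of $E|a-a'|$ over couplings of $\mu$ and $\nu$. This is the smallest fraction of examples on which two patterns with these profiles can differ.

**Theorem 4.** A data-processing measure has $\sigma_\rho(\varepsilon)<\infty$ for all $\varepsilon>0$ if and only if it is uniformly continuous with respect to dist. If a distance of at most $\eta\le1/2$ changes $\rho$ by at most $\varepsilon$, then $\sigma_\rho(\varepsilon)=\tilde O(\eta^{-2})$.

*Proof.* Since $h(a,a')^2\le2|a-a'|$, two profiles at distance $\eta$ are joined by a flat tree of cost at most $2\eta$. So Theorem 2 gives necessity.

Conversely, couple the two walks in the tree of Theorem 3 so that they stay together as long as possible. Total variation distance is at most $H$. Hence they part at an internal node $v$ with probability at most $w_vH(P_v^0,P_v^1)$, and their final frequencies then differ by at most $\tau_v$. If they end at the same leaf $v$, the difference is at most $\tau_vH(P_v^0,P_v^1)$. By Cauchy–Schwarz,
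$$\operatorname{dist}(\mu^0,\mu^-)\le\sum_vw_v\tau_vH(P_v^0,P_v^1)=O(\log^2s/\sqrt s).$$
Choose $s$ so that this is at most $\eta$. Then (2) holds with $\varepsilon$ in place of $2\varepsilon$. □

Nijssen and Kok [15] proved that χ² satisfies
$$\rho(a_1,\dots,a_d)\le\max_i\rho(0,\dots,0,a_i,0,\dots,0)\tag{3}$$
for all class sizes. This is what makes their linear pruning test correct. It has a price.

**Corollary 2.** Let a data-processing measure satisfy (3) for all class sizes, and let it be zero on the pattern that covers nothing. Then $\sigma_\rho(\varepsilon)=\infty$ whenever $2\varepsilon<\sup\rho$. For $\chi^2/N$ this applies to every $\varepsilon<1/2$.

*Proof.* Take a table with value above $2\varepsilon$. Split its classes into parts of mass at most $\eta$, keeping their frequencies. By (3), some pattern confined to one part has value above $2\varepsilon$. A flat tree of cost at most $2\eta$ joins it to the pattern that covers nothing. Apply Theorem 2 and let $\eta\to0$. □

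We now consider the power divergences [7],
$$\rho_\alpha(\mu)=\frac{m^{1-\alpha}\mu(a^\alpha)+(1-m)^{1-\alpha}\mu((1-a)^\alpha)-1}{\alpha(\alpha-1)}.$$
The first term of the numerator is zero if $m=0$, and the second is zero if $m=1$. The limit $\rho_1$ is information gain, and $\rho_2=\chi^2/(2N)$.

**Theorem 5.** For fixed $0<\alpha<2$, as $\varepsilon\to0$,
$$\sigma_{\rho_\alpha}(\varepsilon)=\tilde\Theta\big(\varepsilon^{-\max\{2,\;1/\alpha,\;1/(2-\alpha)\}}\big).$$

*Proof.* Constants may depend on $\alpha$. The lower bounds follow from Theorem 2 and three flat trees, with $\eta$ small.

| Range of $\alpha$ | Class masses | Frequencies compared | Cost | Change in $\rho_\alpha$ |
|---|---|---|---|---|
| all | $\frac12,\frac12$ | $(\frac14,\frac34)$ and $(\frac14-\eta,\frac34+\eta)$ | $O(\eta^2)$ | $\Theta(\eta)$ |
| $\alpha<1$ | $\frac12,\frac12$ | $(0,1)$ and $(\eta,1-\eta)$ | $O(\eta)$ | $\Theta(\eta^\alpha)$ |
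| $\alpha>1$ | $\eta,1-\eta$ | $(0,0)$ and $(1,0)$ | $2\eta$ | $\Theta(\eta^{2-\alpha})$ |

For the upper bounds we use Lemma 1 directly. With $V=a$ and $W=4a$, it gives an estimate $\hat m$ with error $O(\sqrt{\lambda m}+\lambda)$.

Let $\alpha\ne1$. By symmetry it suffices to estimate $m^{1-\alpha}A$, where $A=\mu(a^\alpha)$. This term is at most $m$ if $\alpha<1$, and at most $m^{2-\alpha}$ if $\alpha>1$. If $\hat m\le C\lambda$, for a large constant $C$, we return zero, with error $O(\lambda+\lambda^{2-\alpha})$. Otherwise $m\ge\lambda$ and $\hat m/m\in[1/2,2]$. We then return $\hat m^{1-\alpha}\hat A$, with error
$$O\big(m^{1-\alpha}|\hat A-A|+m^{1-\alpha}A\sqrt{\lambda/m}\big).$$
The estimate $\hat A$ is obtained as follows.

- For $\alpha>1$, use $V=a^\alpha$ and $W=16a$. The total error is $O(\sqrt\lambda\,m^{3/2-\alpha})=O(\lambda^{\min\{1/2,\,2-\alpha\}})$.
- For $1/2\le\alpha<1$, use $V=a^\alpha$ and $W=4$. The total error is $O(\sqrt\lambda)$.
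- For $\alpha<1/2$, use $V=(a^\alpha-\lambda^\alpha)_+$ and $W=\lambda^{2\alpha-1}$. The total error is $O(\lambda^\alpha)$.

For $\alpha=1$, the function $-a\ln a$ is Lipschitz in $\sqrt a$. So both $\mu(-a\ln a)$ and $-m\ln m$ are estimated within $O(\sqrt\lambda)$, and so are their mirror images.

Solving for $s$ in each case gives the claim. □

For $\alpha=2$, the same computation estimates $\chi^2/N$ from $\tilde O(1/(m_0\varepsilon^2))$ examples, provided that $m_0\le m\le1-m_0$. The thresholds of [15] supply such a bound: if $\chi^2/N\ge t$, then the pattern and its complement each have frequency at least $t$ in some class. So $m_0=t\min_ip_i$ covers all correlated patterns.

## 6 Related Work

Representations that answer queries within a given error were proposed by Mannila and Toivonen [13]. Liberty et al. [12] proved that uniform sampling is essentially optimal for itemset frequencies. Theorem 1 is a counterpart for correlation. It covers a whole class of measures, but its lower bound uses constructed pattern languages, whereas theirs holds for itemsets.

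Sampling for subgroup discovery was studied by Scheffer and Wrobel [17] and by Riondato and Vandin [16], for particular quality functions and uniform samples. The former already found that some functions cannot be estimated by sampling. Theorem 4 locates this boundary for arbitrary encodings, when the number of classes is unbounded. Work on multi-class optimistic estimates [11, 15] reduces the search over patterns, a separate problem that we do not address.

The telescoping sum in Lemma 1 is the multilevel Monte Carlo method [9]. It has been applied to functions of Bernoulli averages [6] and to expected information gain [10], so a rate near $\varepsilon^{-2}$ for one smooth measure is not surprising. Tian et al. [18] estimate a population of Bernoulli parameters from groups of one size. What we add is a single estimated table that is nearly optimal for every data-processing measure, together with the lower bound that shows this. Related ideas in other models are universal plug-in estimators [1] and zero-one laws for streams [5].

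Two tools in the Appendix come from elsewhere. The concave majorant in Lemma 4 is the projection for the convex order of Alfonsi et al. [2]. Lemma 3 follows the halfspace argument for random polytopes of Dyer et al. [8].

## 7 Conclusions

For data-processing measures, an inductive database does not need a separate condensed representation for each measure. One grouped sample is within polylogarithmic factors of the best size for all of them, in the worst case over pattern languages. Information gain then costs about as much as frequency, however many classes there are. In contrast, χ² has no representation of bounded size.

We have not optimized the logarithmic factors or run experiments. It remains open whether Theorem 2 holds for itemsets alone, and for which measures the factor $\log M$ for simultaneous answers is necessary. Measures outside Definition 1, such as the Gini gain, need a different analysis.

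## A Proofs

### A.1 Proof of Theorem 2

We build databases of short examples in which many patterns independently have either profile of the tree. The profiles must be realized exactly, since $\rho$ need not be continuous. In this subsection, constants may depend on the tree.

Let $P^0,P^1$ be rational distributions on a finite alphabet $\Sigma$. For $b\in\{0,1\}^\ell$, put $P^b=\prod_jP^{b_j}$. A word in $\Sigma^\ell$ is *$b$-typical* if the following holds for both $\beta$ and every letter: the number of occurrences of that letter at positions with $b_j=\beta$ is within $K\sqrt\ell$ of its expectation under $P^b$.

**Lemma 3.** For a large enough constant $K$ and every $\ell$, there is a code $\mathcal C\subseteq\Sigma^\ell$ with
$$\ln|\mathcal C|\le\ell H(P^0,P^1)^2+O(\log(\ell+2))$$
and the following property. For every $b$, some rational distribution on the $b$-typical words of $\mathcal C$ has $j$th marginal $P^{b_j}$ for all $j$.

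*Proof.* We may assume $\ell\ge1$. Identify a word $z$ with its indicator vector in $\mathbb R^{\ell|\Sigma|}$, and let $q_b$ be the mean of this vector under $P^b$.

For any vector $y$, the variable $Z=\langle y,z-q_b\rangle$ is a sum of independent centered variables $Z_j$. Let $\pi$ be the least positive probability in $P^0$ and $P^1$. Then $EZ_j^4\le(EZ_j^2)^2/\pi$, so $EZ^4\le(3+1/\pi)(EZ^2)^2$. If $EZ^2>0$, the inequalities of Cauchy–Schwarz and Hölder give
$$P^b(Z\ge0)\ge\frac{(E|Z|)^2}{4EZ^2}\ge\frac{(EZ^2)^2}{4EZ^4}\ge\kappa:=\frac1{4(3+1/\pi)} .$$
If $EZ^2=0$, the probability is 1. By Chebyshev's inequality, we can choose $K$ so that the event
$$\mathcal E_{b,y}=\{z\text{ is $b$-typical and }Z\ge0\}$$
has $P^b$-probability at least $\kappa/2$.

Let $\bar P=(P^0+P^1)/2$. For both $\beta$,
$$\sum\frac{(P^\beta)^2}{\bar P}=1+\frac12\sum\frac{(P^0-P^1)^2}{P^0+P^1}\le1+H^2,$$
where $H=H(P^0,P^1)$. By Cauchy–Schwarz, $\mathcal E_{b,y}$ has probability at least $(\kappa^2/4)e^{-\ell H^2}$ under $\bar P^\ell$.

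By Sauer's lemma, halfspaces cut $e^{O(\ell^2)}$ distinct subsets from $\Sigma^\ell$. So there are $e^{O(\ell^2)}$ distinct events $\mathcal E_{b,y}$. With positive probability, $O(\ell^2e^{\ell H^2})$ independent words from $\bar P^\ell$ meet all of them. Let $\mathcal C$ be such a set of words.

No hyperplane strictly separates $q_b$ from the $b$-typical words of $\mathcal C$. So $q_b$ is a convex combination of these words. As the data are rational, the coefficients can be chosen rational. □

*Proof of Theorem 2.* Choose an integer $Q$ such that all interval endpoints of the tree are multiples of $1/Q$. Divide $[0,1]$ into $Q$ equal *slots*. We use $Q$ *blocks* of $B$ patterns each, with $B$ large. For every $b\in\{0,1\}^{QB}$ we construct a database in which pattern $j$ has profile $b_j$ of the tree. Fix a code from Lemma 3 for every node and every length.

*Classes.* A class is an outcome of the following experiment, carried out for each block. All $B$ patterns start at the root. Let $A_v$ be the set of patterns that reach an internal node $v$. Draw a word of length $|A_v|$ from the code of $v$, using the distribution for the restriction of $b$ to $A_v$. Each pattern moves to the child named by its letter.

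Pattern $j$ thus follows the walk with transitions $P^{b_j}$. By typicality and induction on the depth, every outcome satisfies
$$|A_v|\le w_vB+O(\sqrt B)\quad\text{for all }v.\tag{4}$$

*Examples.* An example of a class is an outcome of a second experiment. Draw $u$ uniformly from $\mathbb Z_Q$, and assign slot $u+g\bmod Q$ to block $g$. For each block and each leaf $v$, draw a binary word of length $|A_v|$ from the code of $v$ in the same way as above.

The example's string records $u$. For each block, it also records the indices of the words at those nodes whose interval contains the block's slot, in top-down order. These nodes are closed under taking ancestors. So their sets $A_v$ can be recovered, and the string can be parsed without knowing $b$.

All probabilities are rational. By repeating outcomes we obtain a finite database, with classes of equal size, that realizes both experiments exactly.

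*Patterns.* To evaluate pattern $j$ on a string, follow its path from the root. If the path enters a node whose interval does not contain the slot of its block, the pattern is true exactly when the slot lies to the left of that interval. Otherwise the path ends in a leaf whose word is recorded, and the value of the pattern is its letter in that word. This language does not depend on $b$.

Consider a class in which pattern $j$ reaches leaf $v$. Since the intervals are nested, the pattern is true on slots to the left of $I_v$ and false on slots to its right. On slots inside $I_v$, it is true with probability $(a_v^{b_j}-\min I_v)/\tau_v$. Its frequency is therefore $a_v^{b_j}$, and its profile is as required.

*Counting.* For each $u$, node $v$ is recorded for exactly $Q\tau_v$ blocks. By Lemma 3 and (4), a string has at most
$$\frac{QB}{\ln2}\sum_vw_v\tau_vH(P_v^0,P_v^1)^2+O(\sqrt B)$$
bits. For large $B$, we can pad all strings to length $n=\lceil2cQB\rceil$.

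A representation with error $\varepsilon$ recovers each $b_j$ with probability at least $2/3$, since the two possible values of $\rho$ differ by more than $2\varepsilon$. Take $b$ uniformly at random. By Fano's inequality and the independence of the $b_j$, the representation has at least $(1-H_2(1/3))QB>0.081\,QB$ bits, where $H_2$ is binary entropy. For large $B$, this exceeds $n/(25c)$. □

### A.2 Proof of Theorem 3

We first treat a single band.

**Lemma 4.** Let $\pi^0,\pi^1$ be profiles and let $e>0$. Put $L^\beta(t)=\pi^\beta((t-a)_+)$. Suppose that
$$|L^0(t)-L^1(t)|\le e\sqrt{\max_\beta\pi^\beta([0,t))}+e^2\quad\text{for all }t\in[0,1],\tag{5}$$
and that the same holds after the reflection $a\mapsto1-a$. Then some profile $\pi^-\preceq\pi^1$ has a rational coupling with $\pi^0$ in which
$$E(a^0-a^-)^2=O\big(e^2\log(2+1/e)\big).$$

*Proof.* Let $q^\beta$ be the left-continuous quantile function of $\pi^\beta$, extended by the value 1 beyond argument 1. Put $\Psi(z)=\int_0^z(q^1-q^0)$. We claim that, for an absolute constant $C$ and all $z\in[0,1]$,
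$$\Psi(z)\le Ce\sqrt z,\qquad\Psi(z)\le\Psi(1)+Ce\sqrt{1-z}.\tag{6}$$
The second inequality is the reflection of the first. The first is clear for $z\le e^2$, since $\Psi(z)\le z$.

Let $z>e^2$. Put $t^*=q^1(z)$ and $t_j=\min\{t^*,q^0(2^jz)\}$ for $j\ge1$. This sequence is nondecreasing and eventually equals $t^*$. With $\Delta=L^0-L^1$, (5) gives
$$|\Delta(t_j)|\le2e\sqrt{2^jz}.$$
Between $t_j$ and $t_{j+1}$, the slope of $\Delta$ is
$$\pi^0([0,t])-\pi^1([0,t])\ge2^jz-z\ge2^{j-1}z.$$
Hence $t_{j+1}-t_j=O(e/\sqrt{2^jz})$. Summing over $j$ gives $t^*-t_1=O(e/\sqrt z)$.

On $(0,z)$ we have $q^1\le\min\{q^1,t_1\}+t^*-t_1$. Also $\pi^1([0,t_1))\le z$. Therefore
$$\int_0^zq^1\le t_1z-L^1(t_1)+z(t^*-t_1),\qquad\int_0^zq^0\ge t_1z-L^0(t_1).$$
So $\Psi(z)\le\Delta(t_1)+z(t^*-t_1)=O(e\sqrt z)$, which proves (6).

Let $\bar\Psi$ be the least concave majorant of $\Psi$ on $[0,1]$. It is piecewise linear with rational data. It agrees with $\Psi$ at 0, at 1 and at its own kinks, and it also satisfies (6). By concavity,
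$$-\frac{Ce}{\sqrt{1-z}}\le\bar\Psi'(z)\le\frac{Ce}{\sqrt z}.$$
Moreover $|\bar\Psi'|\le1$, because $|\Psi'|\le1$. Hence $\int_0^1(\bar\Psi')^2=O(e^2\log(2+1/e))$.

Put $q^-=q^0+\bar\Psi'$. This function is nondecreasing between the kinks of $\bar\Psi$. At a kink $z$, the majorant touches $\Psi$, so
$$q^-(z-)\le q^1(z-)\le q^1(z+)\le q^-(z+).$$
Thus $q^-$ is the quantile function of a distribution $\pi^-$. We have $\int_0^zq^-\ge\int_0^zq^1$ for all $z$, with equality at $z=1$. This is the majorization criterion for $\pi^-\preceq\pi^1$. In particular, the atoms of $\pi^-$ lie between the extreme atoms of $\pi^1$. Couple $\pi^0$ and $\pi^-$ through a common uniform $z$. □

*Proof of Theorem 3.* Apply (1) to both profiles and choose the best $\gamma$. For every test this gives
$$|\mu^0(V)-\mu^1(V)|=O\Big(\sqrt{\lambda\max_\beta\mu^\beta(W)}+\lambda\Big).\tag{7}$$
The bound extends to all $t\in I_v$. Indeed, rounding $t$ to a multiple of $1/s$ in the direction that decreases $U$ changes $V$ by at most $1/s$ and does not increase $W$.

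For a skeleton node, put $w_v^\beta=\mu^\beta(\omega_v)$ and $w_v=\max_\beta w_v^\beta$. Let $\pi_v^\beta=\omega_v\mu^\beta/w_v^\beta$ be the normalized piece of $\mu^\beta$. If $w_v^\beta=0$, take any profile on $I_v$. With $U=\tau_v$, (7) gives
$$\tau_v|w_v^0-w_v^1|=O\big(\sqrt{\lambda\tau_vw_v}+\lambda\big).\tag{8}$$
Now $(\sqrt{w_v^0}-\sqrt{w_v^1})^2$ is at most $w_v$, and at most $(w_v^0-w_v^1)^2/w_v$. Use the first bound if $\tau_vw_v\le\lambda$, and the second otherwise. This gives
$$\tau_v\Big(\sqrt{w_v^0}-\sqrt{w_v^1}\Big)^2=O(\lambda).\tag{9}$$

Call $v$ *light* if $\tau_vw_v\le C_1\lambda$, and *heavy* otherwise. By (8), we can choose the constant $C_1\ge1$ so that heavy nodes have $w_v^0,w_v^1\ge w_v/2$. The two childless nodes that are not bands have $\tau_v=2/s\le\lambda$, so they are light.

Delete all descendants of light nodes. We complete the remaining skeleton to a comparison tree. Every new leaf receives the interval of its parent.

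*A heavy internal node $v$.* For each child $u$, put $P_v^\beta(u)=w_u^\beta/w_v^\beta$. Walk $\beta$ then reaches every remaining skeleton node $u$ with probability $w_u^\beta$, in agreement with Definition 3. For nonzero vectors,
$$\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|\le\frac{2\|y-y'\|}{\max\{\|y\|,\|y'\|\}}.$$
Apply this to the vectors $\big(\sqrt{w_u^\beta}\big)_u$. There are at most three children, each with $\tau_u\ge\tau_v/2$. So (9) shows that the cost of $v$ is $O(\lambda)$.

*A light node $v$.* Attach one leaf for each atom $a$ of $\pi_v^0$ or $\pi_v^1$, with both frequencies equal to $a$. Put $P_v^\beta=\pi_v^\beta$. The leaves cost nothing, and $v$ costs at most $2w_v\tau_v=O(\lambda)$.

*A heavy band $v$.* Rescale $I_v$ to $[0,1]$, so that both $\pi_v^\beta$ are supported in $[1/8,7/8]$. Let $e_0^2=\lambda/(\tau_vw_v)$. Define $L^\beta$ as in Lemma 4, and put $z=\max_\beta\pi_v^\beta([0,t))$. By (7) and (8),
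$$|w_v^0L^0(t)-w_v^1L^1(t)|=w_v\,O(e_0\sqrt z+e_0^2),\qquad|w_v^0-w_v^1|=w_v\,O(e_0).$$
Since $L^1(t)\le z\le\sqrt z$ and $w_v^0\ge w_v/2$, condition (5) holds with $e$ a constant multiple of $e_0$. The tests with $U=(a-t)_+$ give its reflection.

Lemma 4 provides $\pi_v^-\preceq\pi_v^1$, also supported in $[1/8,7/8]$, and a coupling with $\pi_v^0$. Attach one leaf for each atom $(a^0,a^-)$ of this coupling, with these two frequencies scaled back to $I_v$. Let both $P_v^0$ and $P_v^1$ be the distribution of the coupling, so that $v$ itself costs nothing.

On $[1/8,7/8]$ we have $h(a,b)=O(|a-b|)$. Also $e_0^2\ge1/s$. So the leaves together cost
$$O(w_v\tau_ve_0^2\log s)=O(\lambda\log s).$$

*The whole tree.* The skeleton has $O(\log s)$ nodes, so the total cost is $O(\lambda\log^2s)=O(\log^4s/s)$.

The windows of the nodes that received leaves sum to 1. Hence profile 0 of the tree is $\sum_vw_v^0\pi_v^0=\mu^0$, where the sum runs over these nodes. Profile 1 is obtained from $\sum_vw_v^1\pi_v^1=\mu^1$ by replacing $\pi_v^1$ with $\pi_v^-$ at the heavy bands. It is therefore a profile $\mu^-\preceq\mu^1$.

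Finally, the interval lengths in the skeleton sum to $O(1)$, and the weights $w$ of the leaves attached to any one node sum to at most 2. So $\sum_vw_v\tau_v=O(1)$. □
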